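# Computing the Edmonds–Karp Flow Requires Ω(nm) Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the adjacency lists of a network are ordered, the Edmonds–Karp algorithm, Dinic's algorithm with depth first search, and the distance-directed algorithms of Orlin and Ahuja all return the same maximum flow. We prove that computing this flow requires $\Omega(nm)$ comparisons, in the worst case over networks and list orders with $n$ nodes and $m$ arcs, for all $n\le m\le n^2$. The bound applies to every algorithm, randomized or not, that handles real or unbounded integer capacities by comparisons and the four arithmetic operations. It needs no complexity hypothesis and is within a factor $\log n$ of the time achieved with dynamic trees. For $m=O(n)$ it holds however ties between shortest paths are broken, and so covers Dinic's method with any blocking flow routine.

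In the same model, one phase with a prescribed order requires $\Omega(m\log n)$ comparisons when $m\le n^{2-\varepsilon}$, so dynamic trees are optimal for one phase. We also give conditional lower bounds for polynomially bounded capacities and for unit capacities. All the bounds concern flows produced by shortest augmenting paths, not the maximum flow problem itself.

**Subject classification.** Networks, flow algorithms: shortest augmenting paths. Analysis of algorithms: lower bounds.

## 1. Introduction

In this paper, we ask how fast the shortest augmenting path algorithm can be implemented. Edmonds and Karp (1972) obtained a running time of $O(nm^2)$ by breadth first search. Layered networks give $O(n^2m)$ (Dinic 1970), path fragments give $O(nm\log^2 n)$ (Galil and Naamad 1980), and dynamic trees give $O(nm\log n)$ (Sleator and Tarjan 1983).

Orlin and Ahuja (1987) replaced layered networks by distance labels. They also showed that, for a fixed order of the arcs, their two algorithms and those of Edmonds–Karp and Dinic choose identical paths: each takes the lexicographically least shortest augmenting path. These algorithms are therefore different ways of evaluating one function of the network. We call its value the **lexicographic flow**. The search for the best implementation thus becomes a question about the complexity of a function.

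The classical examples do not answer this question. Zadeh (1972) and Galil (1981) constructed networks on which particular algorithms take many steps. But an implementation need not carry out these steps one at a time. Dynamic trees already update a whole path at once, and a further idea might dispose of many augmentations or many phases at once. Likewise, the flow decomposition barrier discussed by Goldberg and Rao (1998) binds only algorithms that treat paths arc by arc.

Nor can a bound of $nm$ be inherited from the maximum flow problem. The preflow algorithm of Cheriyan, Hagerup and Mehlhorn (1996) performs $O(n^{8/3}\log^{4/3}n)$ operations on flow values, and Orlin (2013) solves sparse problems in $O(n^2/\log n)$ time. For polynomially bounded integer capacities, almost-linear time (Chen et al. 2022) and near-linear expected time (Wice 2026) suffice.

We show that no data structure can give the shortest augmenting path algorithm such a speed-up in the arithmetic model. Any algorithm that returns the lexicographic flow makes $\Omega(nm)$ comparisons, even if arithmetic and all work on the graph are free. The arc order is part of the input here. On sparse networks the order is not needed: returning any flow that shortest augmenting paths can produce takes $\Omega(n^2)$ comparisons. On dense networks, our bound separates the augmenting path algorithms of Orlin and Ahuja from preflow algorithms by a polynomial factor in the number of operations on flow values. We know of no earlier superlinear lower bound that applies to all implementations.

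The reason for the bound is that the algorithm can be programmed. On a suitable network, it runs a program of $\Theta(n)$ instructions on each of $\Theta(m)$ independent sets of data and leaves the results in the residual capacities. A constant fraction of its worst case number of augmentations is then spent on a computation of our choosing.

The closest earlier work is of three kinds. Goldschlager, Shaw and Staples (1982) simulated circuits by flows, and Cheriyan and Maheshwari (1989) proved that the lexicographically first blocking flow is P-complete. These results concern parallel time. Disser and Skutella (2019) showed that the simplex and successive shortest path algorithms implicitly solve NP-hard problems, and they proposed studying polynomial time algorithms in the same spirit. Roditty and Zwick (2011) and Probst Gutenberg, Vassilevska Williams and Wein (2020) gave conditional lower bounds for maintaining distances when an adversary changes the graph. In our setting, the algorithm must be induced to make the changes itself.

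Section 2 defines the model. Section 3 shows how to steer the algorithm through a prescribed sequence of commands, and Section 4 uses such commands to run programs. Section 5 derives the main lower bounds. In Section 6, we prove that dynamic trees are optimal for one phase when $m\le n^{2-\varepsilon}$, and that our average case bound for the whole run is tight. Sections 7 and 8 treat polynomially bounded capacities under the strong exponential time hypothesis and unit capacities under the $k$-cycle hypothesis.

## 2. Notation

A network has $n$ nodes, $m$ arcs, nonnegative capacities, a source $s$ and a sink $t$. There are no parallel arcs. The reverse of each arc is present, with capacity zero unless we say otherwise. We describe a flow by its residual capacities $r_{ij}$. An **arc order** is a linear order on each list $A(i)$ of arcs leaving a node $i$. Of two paths of equal length from the same node, the lexicographically smaller is the one that takes the earlier arc where they part.

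A **shortest path run** starts from the zero flow and repeatedly sends a positive amount along an augmenting path with the fewest arcs. It stops, after finitely many steps, at a maximum flow, which we call a **shortest path flow**. The augmentations along paths of length $L$ form **phase** $L$. During such a run, residual distances from $s$ and to $t$ never decrease (Edmonds and Karp 1972).

We allow partial augmentations. Since a blocking flow in a layered network decomposes into shortest paths, Dinic's method returns a shortest path flow whichever blocking flow routine it uses. This includes the routines of Karzanov (1974) and of Malhotra, Kumar and Maheshwari (1978).

The **lexicographic run** always takes the least shortest path and sends its full residual capacity. Its result is the lexicographic flow. By Section 5 of Orlin and Ahuja (1987), this is the run of the Edmonds–Karp algorithm, of Dinic's algorithm with depth first search, of their algorithm DD1, and of their algorithm DD2 when suitably initialized. The Sleator–Tarjan algorithm, scanning each list in order, also follows this run, in $O(m\log n)$ time per phase.

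For a fixed graph and arc order, we model an algorithm by a finite **computation tree**. An internal vertex of the tree does one of two things. It applies one of $+,-,\times,/$ to capacities, real constants or earlier results, or it makes a **comparison**, branching on whether a value is negative, zero or positive. A leaf specifies the output. Work that does not involve the capacities is not counted. A randomized algorithm is a probability distribution on finitely many trees.

This is the usual arithmetic model for strongly polynomial algorithms. It does not allow rounding a capacity or reading its digits at unit cost. We return to machines that can do so in Sections 7 and 8.

We use the following standard counting argument. In it, the **required output** is a list of residual capacities of the lexicographic flow.

**Lemma 1.** Let the capacities be affine functions, with integer coefficients, of a vector $y$. Let $y$ be uniform on the union of $K$ disjoint open boxes of equal volume. Suppose that the required output is an affine function of $y$ on each box, and that these $K$ functions are distinct. Consider a randomized algorithm that makes at most $c$ comparisons.

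(a) It gives the required output with probability at most $3^c/K$.

(b) If it succeeds with probability at least $1/2$ on every vector of integer capacities, then $3^c\ge K/2$.

**Proof.** Each tree has at most $3^c$ leaves. The output at a leaf is a vector of rational functions of $y$. It is identical to at most one of the $K$ affine functions and agrees with each of the others only on a null set. So each leaf contributes at most $1/K$ to the probability of success, which proves (a).

For (b), restrict the coordinates of $y$ to multiples of $1/Q$, and multiply all capacities by the integer $Q$. The capacities become integers, and the required output is multiplied by $Q$. The output at a leaf is still rational in $y$, with degree bounded independently of $Q$. A nonzero polynomial of bounded degree vanishes on a fraction $O(1/Q)$ of the grid points. The probability of success is therefore at most $3^c/K+O(1/Q)$. Now let $Q$ grow. ❑

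## 3. Steering the Algorithm by Commands

In this section, we make every shortest path run perform a prescribed sequence of operations inside a given network. As in the examples of Zadeh (1972) and Galil (1981), the sequence is controlled by access paths of increasing length. We add a bypass for each operation, so that the amount of flow it moves need not be known in advance.

Let $H$ be a simple undirected graph, called the **pattern**. We speak of vertices and edges in a pattern, and of nodes and arcs in a network. A **core** is a network without source or sink in which each node lies **over** a vertex of $H$, and each arc joins nodes over adjacent vertices. Its nodes and arc lists are ordered, and its capacities may be infinite. Sending flow along a path of the core changes the residual capacities in the usual way.

A **command** is a pair $(g,h)$ of vertices of $H$ that are at distance $\lambda$, with $1\le\lambda\le6$, and are not joined by any walk of length $\lambda+1$. A **working path** is a residual path of $\lambda$ arcs from a node over $g$ to a node over $h$. It necessarily lies over a shortest path of $H$.

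To **execute** a command is to send flow along working paths until none remains. The execution is **lexicographic** if it always saturates the least working path, where paths are compared first by their starting nodes and then by the arc order.

Let $(g_1,h_1),\dots,(g_T,h_T)$ be commands, with distances $\lambda_1,\dots,\lambda_T$. Let $M$ be an integer such that, however they are executed in turn, the amount sent under any one command stays below $M$. We extend the core as follows. All added paths have new inner nodes, and all added arcs other than the taps have infinite capacity.

**hubs.** For each vertex $g$, add a node $\hat g$ with arcs to and from every node over $g$. List the arcs to these nodes in the order of the nodes.

**chains.** Add the paths $s=s_0,s_1,\dots,s_{12T}$ and $t_{12T},\dots,t_1,t_0=t$.

**taps.** For $\ell=1,\dots,T$, add nodes $p_\ell,q_\ell$ and arcs $(s_{12\ell},p_\ell)$ and $(q_\ell,t_{12\ell})$ of capacity $M$.

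**feeds.** Add a path of $7-\lambda_\ell$ arcs from $p_\ell$ to $\hat g_\ell$, and an arc from $\hat h_\ell$ to $q_\ell$.

**bypasses.** Add a path of 11 arcs from $p_\ell$ to $q_\ell$.

The flow value never exceeds $MT$. Hence we may replace every infinite capacity by $MT+1$ without affecting any run.

**Lemma 2.** Every shortest path run on the extended network executes the commands in turn and changes the core in no other way. The lexicographic run executes them lexicographically.

**Proof.** Suppose that the taps with index less than $\ell$ are saturated, the two taps with index $\ell$ carry the same amount less than $M$, and the later taps are empty. The augmenting path through bypass $\ell$ has $24\ell+13$ arcs.

Any augmenting path first leaves the source chain by a tap $i\ge\ell$ and last enters the sink chain by a tap $j\ge\ell$. It thus has at least $12(i+j)+2$ arcs. A shortest one must have $i=j=\ell$, and its part $P$ from $p_\ell$ to $q_\ell$ has at most 11 arcs.

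The path is simple and distinct taps are at least 12 arcs apart, so $P$ does not visit a chain. It is also too short to traverse another bypass. It cannot enter another feed, since it would have to continue through a tap or a bypass. Thus $P$ is either bypass $\ell$, or it consists of the two feeds with index $\ell$ and a path from $\hat g_\ell$ to $\hat h_\ell$ through core nodes and hubs.

If that path is a working path with a hub arc at each end, then $P$ has
$$(7-\lambda_\ell)+(\lambda_\ell+2)+1=10$$
arcs. Otherwise, either it visits a further hub, which costs two arcs and makes no progress in $H$, or it lies over a walk of length at least $\lambda_\ell+2$. In both cases $P$ would have at least 12 arcs.

The run therefore uses working paths for as long as any exist. By the choice of $M$, the taps do not limit these augmentations. The competing augmenting paths differ only in their working paths, so the least of them contains the least working path. Afterwards the run uses bypass $\ell$, which leaves the core unchanged, until both taps with index $\ell$ are saturated. The lemma follows by induction on $\ell$. ❑

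## 4. Running Programs on Residual Capacities

In this section, we construct a core in which commands do arithmetic. A **program** has variables $y_1,\dots,y_w$ with values in $[0,1]$. It is a sequence of instructions of two kinds, the second being the implication of Łukasiewicz logic.

**clear(j).** Set $y_j:=0$.

**imply(i, j),** for $i\ne j$. Set $y_j:=\min\{1,\;y_j+1-y_i\}$.

A dense core must hold many more sets of data than it has nodes. Each value will occupy one arc, and nodes will be shared. The difficulty is to keep the flow of one set from entering the arcs of another. We use a Latin square to serve the sets in rounds. Sets served in the same round share only nodes that drop out of use when the round ends.

We begin with a graph $\Gamma$ whose vertices have three **types**. For $1\le i,j\le w$ with $i\neq j$, it has vertices $a_i$ of type 1, $b_i$ of type 2, and $c_i,c_{ij}$ of type 3. Its edges are called **registers**. Each has a tail and a head, written in that order:
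$$X_i=(a_i,b_i),\qquad B_i=(a_i,c_i),\qquad Y_{ij}=(b_i,c_{ij}),\qquad Z_{ij}=(c_{ij},a_j).$$
Apart from the leaves $c_i$, this is a complete bipartite graph in which every edge outside a matching has been subdivided. Hence every cycle of $\Gamma$ has at least six edges.

Each register has a **content** in $[0,1]$. Our basic operation involves a register $e=(\alpha,\beta)$, a register $f$ with tail $\alpha$, and a register $f'$ with tail $\beta$. One of $f,f'$ may be absent.

**pour(e, f, f′).** Let $z$ be the content of $e$. Empty $e$, add $z$ to the content of $f$, and add $1-z$ to the content of $f'$. Truncate both sums at 1.

We keep $y_i$ in $X_i$, and keep the other registers empty between instructions. The following four pours carry out imply$(i,j)$:
$$\text{pour}(X_i,B_i,Y_{ij}),\quad \text{pour}(B_i,X_i,-),\quad \text{pour}(Y_{ij},-,Z_{ij}),\quad \text{pour}(Z_{ij},-,X_j).$$
The first puts $y_i$ in $B_i$ and $1-y_i$ in $Y_{ij}$. The second restores $X_i$, the third puts $y_i$ in $Z_{ij}$, and the fourth adds $1-y_i$ to $X_j$.

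These are the only pours we use. In each, $\alpha$ and $\beta$ have different types, and the heads of $f$ and $f'$ have the remaining type, which we denote by $\kappa$. The **outlets** of the pour are $\beta$, $\alpha$, the head of $f'$ and the head of $f$. Their distances from $\beta$ in $\Gamma$ are $0,1,1,2$.

The pattern $H$ is obtained by adding the following parts to $\Gamma$, once for each of the $O(w^2)$ possible pours. All new vertices have the type $\kappa$ of their pour.

**meter.** Add a vertex $\mu$ and a register $(\beta,\mu)$.

**gate.** Add vertices $\gamma,\gamma'$ and an edge between them.

**collectors.** Join each outlet at distance $l$ from $\beta$ to $\gamma$ by a new path of $4-l$ edges.

This gives up to four **routes** from $\mu$ to $\gamma'$, each with six edges. They begin as follows and continue through a collector and the gate:
$$\text{(R1)}\ \ \mu,\beta,\alpha,\mathrm{head}(f);\qquad \text{(R2)}\ \ \mu,\beta,\alpha;\qquad \text{(R3)}\ \ \mu,\beta,\mathrm{head}(f');\qquad \text{(R4)}\ \ \mu,\beta.$$

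**Lemma 3.** The pair $(\mu,\gamma')$ is a command, and its shortest paths are the routes. The pairs $(b_j,a_j)$, $(\beta,\mu)$, $(\gamma',\gamma)$ and $(\mu,o)$, for each outlet $o$, are commands with a unique shortest path.

**Proof.** Let two vertices be joined in $\Gamma$ by a path of $l\le2$ edges. Any other simple path between them in $\Gamma$ has at least four edges, because $\Gamma$ has no cycle shorter than six. A simple path between them that leaves $\Gamma$ traverses two collectors of one pour, and so has at least five edges. In both cases it has at least $l+2$ edges.

The vertices $\mu$ and $\gamma'$ are leaves. A simple path between them consists of the meter, a simple path from $\beta$ to an outlet, the collector of that outlet, and the gate. It is therefore a route or has at least eight edges. For each of the other pairs, we see in the same way that all simple paths but one exceed the distance by at least two. Finally, a walk that is not simple is at least two edges longer than some simple path with the same ends. ❑

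We now define the core. It consists of $k$ disjoint **blocks**, each depending on an integer $D\ge1$. A block has a node $(g,i)$ for each vertex $g$ of $H$ and each index $i\in\{0,\dots,D-1\}$. Nodes over the same vertex are ordered by block and then by index.

A **cell** of a block is a triple of indices $\omega=(\omega_1,\omega_2,\omega_3)$ whose sum is divisible by $D$. There are $D^2$ cells in a block, and any two coordinates determine the cell. If $g$ has type $\tau$, we write $g[\omega]$ for the node $(g,\omega_\tau)$.

For each edge $gh$ of $H$ and each cell $\omega$, we join $g[\omega]$ and $h[\omega]$ by a pair of opposite arcs. If $g$ and $h$ have different types, each cell has its own pair. If they have the same type, there are $D$ pairs, each joining nodes of equal index. The capacities are as follows.

- A register $(g,h)$ with content $z$ in cell $\omega$ has capacity $z$ on its **draining arc**, from $h[\omega]$ to $g[\omega]$. It has capacity $1-z$ on the opposite **filling arc**. At later times, its content means the residual capacity of the draining arc.
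- Collector arcs directed toward $\gamma$ have infinite capacity. Those that leave a node over $\alpha$ or $\beta$ are called **spill arcs**.
- Gate arcs directed toward $\gamma'$ have capacity $D$.

Each draining, filling or spill arc belongs to a single cell $\omega$. We give it a key:

| Arc | Key | Meaning of $\tau$ |
|---|---|---|
| draining | $(\omega_\tau,1)$ | the type of neither end |
| filling | $(\omega_\tau,2)$ | the type of the node it enters |
| spill | $(\omega_\tau,3)$ | the type of the node it enters |

Each list is sorted lexicographically by key, with ties broken arbitrarily and arcs without keys placed last. This one order serves all pours.

**Lemma 4.** (a) Suppose the gate arcs of a pour carry no flow. Lexicographic execution of $(\beta,\mu)$, $(\mu,\gamma')$, $(\gamma',\gamma)$ performs the pour in every cell and leaves these arcs without flow.

(b) If $D=1$, any execution of $(\beta,\mu)$, $(\mu,\mathrm{head}(f))$, $(\mu,\alpha)$, $(\mu,\mathrm{head}(f'))$ performs the pour in every cell. A command that names an absent register is omitted.

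In both cases no other register of $\Gamma$ changes.

**Proof.** The last assertion follows from Lemma 3. In both parts, the first command sets the content of the meter to 1 in every cell.

(a) Consider the second command within one block. We claim that it proceeds in rounds $j=0,\dots,D-1$, and that two conditions hold when round $j$ begins.

C1. In every cell with $\omega_\kappa<j$, the meter and $e$ are empty. The gate arcs with index less than $j$ are saturated.

C2. The command has not changed any register in a cell with $\omega_\kappa\ge j$, nor any gate arc with index at least $j$.

Both hold for $j=0$. Round $j$ lasts while one of the $D$ cells with $\omega_\kappa=j$ has a nonempty meter. We show, by induction over its augmentations, that each follows a route within one such cell and ends in gate arc $j$. The flow on that gate arc then equals the amount taken from these $D$ meters, so the arc stays unsaturated until the round ends.

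By C1, no working path starts at a node $(\mu,i)$ with $i<j$. A working path starts at $(\mu,j)$, since route R4 is open in any cell of the round with a nonempty meter. So the least working path begins with $(\mu,j),\beta[\omega]$ for some cell with $\omega_\kappa=j$.

Every arc that can continue a route from $\beta[\omega]$ or $\alpha[\omega]$ has, as its first key, the $\kappa$-coordinate of its own cell. No such arc with first key $i<j$ can be used. If it drains $e$, it is saturated by C1. If it is a filling or spill arc, it enters a node of type $\kappa$ and index $i$, from which the route leads only to the saturated gate arc $i$.

The arcs with first key $j$ belong to $\omega$, because two coordinates determine a cell. Each of them that is unsaturated extends to a working path, since the collectors and gate arc $j$ are open. By the second keys, the least working path thus follows the first open route among R1, R2, R3, R4 in cell $\omega$. This completes the induction within the round.

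Let $z$ be the initial content of $e$ in cell $\omega$. The first $z$ units from the meter drain $e$. They enter $f$ until it is full, and the rest spill. The remaining $1-z$ units enter $f'$ until it is full, and the rest spill. This is the pour. When all $D$ meters are empty, gate arc $j$ is saturated, and C1 and C2 hold for $j+1$.

After the last round, no working path remains in the block. The third command then cancels the flow on the gate arcs.

(b) Each block is now a single cell, and each command has just one candidate path in it. Any execution therefore sends exactly the residual capacity of that path. Let $z,x,x'$ be the contents of $e,f,f'$. The second command moves $\min\{z,1-x\}$ from $e$ to $f$. The third empties $e$ and leaves $1-z$ in the meter. The fourth adds $\min\{1-z,1-x'\}$ to $f'$. ❑

**Theorem 1.** Let a program have $w$ variables and $T\ge1$ instructions, and let $k,D\ge1$. There is a network with an arc order, $O(w^2kD+T)$ nodes and $O(w^2kD^2+T)$ arcs, that runs the program on $kD^2$ independent inputs in the following sense.

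Each variable of each input has a designated arc. This arc has capacity $y$ and its reverse has capacity $1-y$, where $y$ is the initial value of the variable. All other capacities are fixed integers of size $O(kD^2T)$. In the lexicographic flow, the residual capacity of the designated arc is the final value of the variable.

If $D=1$, this holds for every shortest path flow. The network can be built in time linear in its size.

**Proof.** Assign one input to each cell, and designate the draining arcs of the registers $X_i$. All other registers start empty. Replace clear$(j)$ by the command $(b_j,a_j)$, and imply$(i,j)$ by its four pours. Replace each pour by the commands of Lemma 4(a) if $D>1$, and by those of Lemma 4(b) if $D=1$.

For each command, all shortest paths of $H$ begin with the same edge, which is a register or a gate. The arcs over that edge have total residual capacity at most $kD^2$, and the command uses them in only one direction. So we may take $M=kD^2+1$ and apply Lemma 2. The size bounds follow because $H$ has $O(w^2)$ vertices and edges. The lists can be ordered by bucket sorting. ❑

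## 5. Lower Bounds for All Implementations

In this section, we apply Theorem 1 to a program whose output has very many linear pieces. We iterate the folding map $\varphi(y)=|2y-1|$, a familiar device for this purpose (see, for example, Telgarsky 2016). The following instructions replace $y_1$ by $\varphi(y_1)$:

clear(2), clear(3), imply(1,2), imply(2,3), imply(2,3), imply(1,2), clear(1), imply(2,1), imply(3,1).

Indeed, if $y_1=y$, the first six give $y_2=\min\{1,2-2y\}$ and $y_3=\min\{1,2y\}$. The last three give $y_1=(1-y_2)+(1-y_3)=|2y-1|$.

**Theorem 2.** There is a constant $c>0$ with the following property. For all large $n$ and all $m$ with $n\le m\le n^2$, there are a graph with at most $n$ nodes and $m$ arcs, an arc order, and a distribution of real capacities, on which every randomized computation tree making at most $cnm$ comparisons returns the lexicographic flow with probability at most $2^{-cnm}$.

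On the same graph, $\Omega(nm)$ comparisons are needed to succeed with probability $1/2$ for every vector of integer capacities.

**Proof.** Repeat the nine instructions $R$ times. For an absolute constant $c_0$, the network of Theorem 1 has at most $c_0(kD+R)$ nodes and $c_0(kD^2+R)$ arcs. Take
$$R=\lfloor n/(2c_0)\rfloor,\qquad D=\min\{R,\lfloor m/n\rfloor\},\qquad k=\lfloor R/D\rfloor.$$
Then $R/2\le kD\le R$. There are at most $n$ nodes and at most $2c_0RD\le m$ arcs. The number of cells is $C=kD^2\ge RD/2=\Omega(m)$.

Choose $y_1$ uniformly from $[0,1]$, independently in each cell, and let $y_2=y_3=0$. The lexicographic flow contains $\varphi^R(y_1)$ for every cell.

The iterate $\varphi^R$ maps each interval $(i2^{-R},(i+1)2^{-R})$ affinely onto $(0,1)$. These $2^R$ affine maps are distinct, since each determines its interval as the preimage of $(0,1)$. Lemma 1 therefore applies with $K=2^{RC}=2^{\Omega(nm)}$, and gives both assertions. ❑

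**Theorem 3.** There is a constant $c>0$ such that, for all large $n$, some graph with at most $n$ nodes and $n$ arcs has the following property. Under a suitable distribution of real capacities, every randomized computation tree making at most $cn^2$ comparisons returns a shortest path flow with probability at most $2^{-cn^2}$. Succeeding with probability $1/2$ for every vector of integer capacities requires $\Omega(n^2)$ comparisons.

**Proof.** Take $m=n$ in the preceding proof. Then $D=1$, so all shortest path flows agree with the lexicographic flow on the designated arcs. ❑

The difficulty remains when only one bit of output is requested. We use the theorem of Ben-Or (1983): if a computation tree of height $h$ decides membership in $W\subseteq\mathbb R^C$, then $W$ has $2^{O(h+C)}$ connected components. The height counts arithmetic operations as well as comparisons.

**Theorem 4.** For $n,m$ as in Theorem 2, there is a graph with at most $n$ nodes and $m$ arcs, with an arc order and a specified arc, that has the following property. Any deterministic computation tree that decides, for all real capacities, whether the lexicographic flow uses this arc has height $\Omega(nm)$.

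**Proof.** Append clear(1) to the program, adjusting $c_0$. The feed arc leaving the hub in this last command carries the sum of $\varphi^R(y_1)$ over all cells. The equation $\varphi^R(y)=0$ has $2^{R-1}$ solutions in $[0,1]$. Hence the set $W\subseteq[0,1]^C$ of inputs for which the arc is unused consists of $2^{(R-1)C}$ points.

Testing membership in the cube and forming the capacities takes $O(C)$ operations. Ben-Or's theorem now gives $h+O(C)=\Omega(RC)$, so $h=\Omega(nm)$. ❑

On all these networks, a maximum flow is obtained simply by sending $M$ units along every bypass. The entire cost comes from the requirement that shorter paths be used first.

## 6. Relationship to Dynamic Trees

In this section, we examine the factor $\log n$ between Theorem 2 and the Sleator–Tarjan bound. We first show that it is necessary for a single phase.

**Theorem 5.** There is a constant $c>0$ such that, for $n\le m\le cn^2$, finding the lexicographic blocking flow of a layered network with at most $n$ nodes and $m$ arcs requires $\Omega(m\log(n^2/m))$ comparisons in the worst case. This holds for randomized computation trees that succeed with probability at least $1/2$ for every vector of integer capacities.

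**Proof.** A **link** is a path of two arcs of equal capacity with its own middle node. A **strip** of length $R\ge2$ has nodes $v_0,\dots,v_R$ and $z_1,\dots,z_R$. For $\ell=1,\dots,R$, it has real parameters $x_\ell,\epsilon_\ell$ satisfying
$$0<\epsilon_\ell<\frac1{2R},\qquad j_\ell-1<x_\ell<j_\ell-\frac12\quad\text{for some }j_\ell\in\{1,\dots,R\}.$$
Put $E_\ell=\epsilon_1+\dots+\epsilon_\ell$. Three links leave $v_{\ell-1}$, in this order:

1. a link to $v_\ell$ of capacity $x_\ell$;
2. a link to $z_\ell$ of capacity $\epsilon_\ell$;
3. a link to $v_\ell$ of capacity $R-E_\ell-x_\ell$.

For $\ell<R$, a link of capacity $E_\ell$ joins $z_\ell$ to $z_{\ell+1}$. The capacities are positive and themselves form a flow of value $R$ from $v_0$ to $\{v_R,z_R\}$.

Feed $R$ units gradually into $v_0$, and let each node forward along its first unsaturated arc. The flow is never stuck, and in the end every arc is saturated. When $\sigma$ units have been fed, $v_{\ell-1}$ has received between $\sigma-E_{\ell-1}$ and $\sigma$. Its second link is therefore used only while $x_\ell\le\sigma\le x_\ell+E_\ell$, an interval contained in $(j_\ell-1,j_\ell)$. The part of the $j$-th unit that reaches $z_R$ is thus
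$$\sum_{\ell:\,j_\ell=j}\epsilon_\ell.\tag{1}$$

We now overlay $D^2$ strips with independent parameters, indexed by $(i,b)\in\{0,\dots,D-1\}^2$. Make $D$ copies of each strip node, including the middle nodes. For a node at distance $l$ from $v_0$, strip $(i,b)$ uses the copy with index $i+bl\bmod D$. Strips with equal $b$ share no nodes. No two strips share an arc, since the indices at its ends determine $b$ and $i$. Order each list first by $b$ and then as within a strip.

For each $b$ and each $j\in\{1,\dots,R\}$, add nodes $p_{bj},q_{bj}$ and arcs $(s,p_{bj})$ and $(q_{bj},t)$ of capacity $D$. Add arcs of capacity 1 from $p_{bj}$ to all copies of $v_0$, and arcs of capacity 2 from all copies of $v_R$ and $z_R$ to $q_{bj}$. Order the arcs leaving $s$, and those leaving each copy of $v_R$ or $z_R$, lexicographically by $(b,j)$. The resulting network is layered.

By induction on $(b,j)$, the lexicographic run treats these pairs in order. At pair $(b,j)$, the strips with smaller $b$ are saturated, and so are the earlier arcs into $t$. The run sends the $j$-th unit through each strip $(i,b)$ as described above, and these $D$ units saturate $(q_{bj},t)$. All source arcs are saturated in this one phase. The flow into $q_{bj}$ from the copy of $z_R$ in strip $(i,b)$ is the sum (1) for that strip.

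The choices of all the numbers $j_\ell$ give $K=R^{RD^2}$ boxes of equal volume, with distinct linear output functions. By Lemma 1, $\Omega(RD^2\log R)$ comparisons are needed.

For a constant $c_1$, the network has at most $c_1RD$ nodes and $c_1RD^2$ arcs. Take $c=1/(2c_1)$, $D=\lfloor m/n\rfloor$ and $R=\lfloor n/(c_1D)\rfloor\ge2$. ❑

For $m\le n^{2-\varepsilon}$ with fixed $\varepsilon>0$, the complexity of one phase of the lexicographic run is therefore $\Theta(m\log n)$. One might hope to repeat such a phase $n$ times and obtain $2^{\Omega(nm\log n)}$ different runs. Distance labels show that this is impossible.

Let $(i,j)$ lie on an augmenting path of phase $L$. Its **age** is $L-L'$, where $L'$ is the latest phase so far in which flow was sent from $j$ to $i$. We take $L'=0$ if there is no such phase.

**Lemma 5.** On any augmenting path of a shortest path run, all ages are positive, and for each $J\ge1$ at most $4^J$ arcs have age at most $J$.

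**Proof.** Let $d_L(i)$ be the residual distance from $i$ to $t$ after all augmentations of length less than $L$. Let $P$ be a path of phase $L$, and let node $i$ be followed by $l$ arcs of $P$.

Fix $a$ with $0\le a<L$, and consider the moment at which $d_{L-a}$ is defined. By monotonicity, the distance from $s$ to $i$ was then at most $L-l$, and the distance from $i$ to $t$ was at most $l$. Their sum was at least $L-a$. Hence
$$l-a\le d_{L-a}(i)\le l.\tag{2}$$
The case $a=0$ shows that every arc used in phase $L$ lowers $d_L$ by one. So no arc is used in both directions in one phase, and ages are positive.

If $J\ge L$, the claim holds because $P$ has $L$ arcs. Let $J<L$, and put $\delta_a(i)=d_L(i)-d_{L-a}(i)$. By (2) and monotonicity,
$$0\le\delta_1(i)\le\dots\le\delta_J(i)\le J.$$
The vector $\delta(i)=(\delta_1(i),\dots,\delta_J(i))$ thus takes at most $\binom{2J}{J}\le4^J$ values on $P$.

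Let $(i,j)\in P$ have age $a$. For $1\le b<a$, no flow has been sent from $j$ to $i$ since $d_{L-b}$ was defined, so $(i,j)$ was then a residual arc. Thus $d_{L-b}(i)\le d_{L-b}(j)+1$, which gives $\delta_b(i)\ge\delta_b(j)$. If $a\le J$, then $(j,i)$ was used in phase $L-a$. So $d_{L-a}(j)=d_{L-a}(i)+1$ and $\delta_a(i)=\delta_a(j)+2$.

It follows that $\delta$ is lexicographically nonincreasing along $P$, and that it strictly decreases at each arc of age at most $J$. ❑

**Theorem 6.** On any graph with an arc order, the lexicographic run follows one of $2^{O(nm)}$ sequences of paths as the capacities vary. For every distribution of the capacities and every $\varepsilon>0$, some computation tree with $O(nm)$ comparisons returns the lexicographic flow with probability at least $1-\varepsilon$. The implied constants are absolute, but the number of arithmetic operations depends on the distribution and on $\varepsilon$.

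**Proof.** We reconstruct the run from yes-or-no questions. First ask which capacities are positive. Whenever we know which arcs are residual, we know the next path $P$. To continue, we need only learn which of its arcs become saturated. We do so by asking, for chosen subsets $Q\subseteq P$, whether $Q$ contains such an arc.

Rank the arcs of $P$ by increasing age. By Lemma 5, an arc of age $a$ has rank at most $4^a$. Find the saturated arcs in order of rank. One question tells whether any remain. If the next has age $a$, then doubling and bisection locate it with $O(a)$ questions.

Suppose an arc is saturated in phases $L_1,L_2,\dots$ in turn. Flow is sent back along it between consecutive saturations, so its ages at these moments are at most $L_1,L_2-L_1,\dots$. They sum to less than $n$. The total number of questions is therefore $O(nm)$, which proves the first assertion.

For the second, put $S(Q)=\sum_{(i,j)\in Q}r_{ij}^{-\nu}$, where $\nu$ is a positive integer. If $Q$ contains an arc of least residual capacity on $P$, then $nS(Q)\ge S(P)$. If it does not, then $nS(Q)<S(P)$ for all large $\nu$. Answer each question by this single comparison, with denominators cleared, and cut the tree off at the bound on the number of questions. For any fixed capacities, the tree is correct for all large $\nu$. Its probability of success therefore tends to 1 as $\nu$ grows. ❑

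Theorem 6 does not give a fast algorithm. It shows that the average case bound in Theorem 2 is tight to within a constant factor.

## 7. Application to Polynomially Bounded Capacities

The preceding lower bounds use capacities with many digits. In this section, we give the programs of Theorem 1 Boolean inputs. This yields a conditional bound for small integer capacities on an ordinary word RAM.

**Theorem 7.** Fix $1\le\theta\le2$ and $0<\varepsilon\le1$. Suppose that the lexicographic flow can be found in $O(n^{1+\theta-\varepsilon})$ time in networks with $n$ nodes, $O(n^\theta)$ arcs and integer capacities $O(n^3)$. Then satisfiability of Boolean circuits with $v$ inputs and size $S\ge v$ can be decided in $2^{(1-\varepsilon/3)v}S^{O(1)}$ time. For $\theta=1$, an algorithm that finds any shortest path flow suffices.

**Proof.** We may assume that the circuit consists of NAND gates with two inputs. On Boolean values, the instructions clear$(j)$, imply$(i,j)$, imply$(i',j)$ set $y_j$ to the NAND of $y_i$ and $y_{i'}$. The constant 0 is obtained by clearing, and the constant 1 as a NAND of zeros.

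Let $v_2=\lceil v/(1+\theta)\rceil$, $v_1=v-v_2$ and $R=2^{v_2}$. The program receives values for the first $v_1$ inputs of the circuit. It tries all $R$ assignments to the other inputs, evaluates the circuit on each, and accumulates the OR of the results. It has $O(S)$ variables and $O(SR)$ instructions.

Take $D=\lceil R^{\theta-1}\rceil$ and $k=\lceil R/D\rceil$. Then $kD\le2R$ and
$$2^{v_1}\le R^\theta\le kD^2\le4R^\theta.$$
So each assignment to the first $v_1$ inputs can be given its own cell. After padding with isolated nodes, the network of Theorem 1 has $n=\Theta(S^2R)$ nodes, $O(n^\theta)$ arcs and integer capacities $O(n^3)$.

The circuit is satisfiable exactly when one of these cells ends with result 1. The total time is
$$S^{O(1)}R^{1+\theta-\varepsilon}\le2^{(1-\varepsilon/3)v}S^{O(1)}.$$
If $\theta=1$, then $D=1$, and any shortest path flow gives the same results. ❑

Such an algorithm would contradict the strong exponential time hypothesis of Impagliazzo and Paturi (2001). That hypothesis excludes a running time of this form even for formulas in conjunctive normal form.

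## 8. Application to Unit Capacity Networks

In a unit capacity network, a shortest path flow can be found in $O(m^{3/2})$ time (Even and Tarjan 1975; Orlin and Ahuja 1987). In this section, we show that the exponent is optimal under the **$k$-cycle hypothesis**. This asserts that for each $\varepsilon>0$ there is a $k$ for which cycles of length $k$ in directed graphs with $m$ arcs cannot be detected in $O(m^{2-\varepsilon})$ time, even with randomization.

The reduction adapts the approach of Roditty and Zwick (2011) and Probst Gutenberg, Vassilevska Williams and Wein (2020), and uses color coding (Alon, Yuster and Zwick 1995). A unit capacity network is **simple** if each node other than $s$ and $t$ has at most one entering arc or at most one leaving arc of positive capacity.

**Theorem 8.** Let $0<\varepsilon\le1/2$. If some shortest path flow of a simple network can be found in $O(m^{3/2-\varepsilon})$ time, then the $k$-cycle hypothesis is false.

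**Proof.** Fix $k\ge3$, and take a directed graph with $m$ arcs and no isolated nodes. Color its nodes at random with residues modulo $k$, and keep only the arcs that raise the color by one. Split each node $x$ of color 0 into a start $x'$, which keeps the leaving arcs, and an end $x''$, which keeps the entering arcs. Split each other node into an entrance and an exit joined by an arc.

The result is a layered graph $F$ of depth $2k-1$. A path from some $x'$ to $x''$ corresponds to a $k$-cycle. Any given $k$-cycle yields such a path with probability at least $k^{-k}$.

Divide the nodes of color 0 into $O(\sqrt m)$ groups of at most $\sqrt m$ nodes. For a group $x_1,x_2,\dots$, add to $F$ paths of $(2k+1)i$ arcs from $s$ to $x_i'$ and from $x_i''$ to $t$. Also add a bypass of $2k$ arcs from $x_i'$ to $x_i''$. With unit capacities, this is a simple network with $O(m)$ arcs.

Suppose the access paths with index $i$ are the first unsaturated ones. The augmenting path through bypass $i$ has $2(2k+1)i+2k$ arcs. Any augmenting path that uses a later access path has at least $(2k+1)(2i+1)$ arcs, which is more. So the run goes from $x_i'$ to $x_i''$ in at most $2k$ arcs. This rules out every other bypass and every backward step in $F$. It must use bypass $i$ or a forward path of $F$, and it prefers the latter.

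Flow in $F$ is therefore never canceled. The final flow uses $F$ exactly when $F$ has a path from $x_i'$ to $x_i''$ for some $i$. Solving all the groups takes $O(m^{2-\varepsilon})$ time, and a constant number of colorings gives success probability $2/3$. Since $\varepsilon$ does not depend on $k$, the hypothesis fails. ❑

## 9. Summary and Conclusions

The equivalence found by Orlin and Ahuja turns the implementation of the shortest augmenting path algorithm into a computational problem with a unique answer. In the arithmetic model, we have determined the complexity of that problem to within a factor $\log n$ at every density. For one phase, we have determined it to within a constant factor when $m\le n^{2-\varepsilon}$. For small capacities, a polynomial improvement on $nm$ would give a faster algorithm for circuit satisfiability.

Three questions remain open. The first is whether the lexicographic flow can be computed in $O(nm)$ time. By Theorem 5, such an algorithm could not simply spend $O(m)$ time on each phase, while Lemma 5 indicates how the cost might be spread over the phases. The second is the complexity on dense networks when the algorithm may break ties as it likes; there we have proved only $\Omega(n^2)$. The third is whether similar bounds hold for capacity scaling, or for push–relabel algorithms with particular selection rules. Their outputs need not be shortest path flows, so our theorems do not apply to them.
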